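# Pricing under Arbitrary Heteroscedasticity: The Optimal Cost of Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual pricing in which every customer has a different unknown demand curve, restricted only by Myerson's regularity. The seller has $M$ pricing policies, none of which needs to be correct. Let $R$ be the regret of the best one against a clairvoyant. For any budget $B$ of order at least $\sqrt{T\log M}\log T$, our algorithm "Pricing with Wagers (PwW)" has regret
$$R+\tilde O\Big(B+\sqrt{RT\log M/B}\Big)$$
without knowing $R$. We prove that this trade-off is optimal up to logarithmic factors.

For $d$-parameter policies, a single algorithm thus has regret $\tilde O(\sqrt{dT})$ when some policy is correct, and stays within $\tilde O(d^{1/4}T^{3/4})$ of the best policy on arbitrary valuations. The exponent $3/4$ cannot be improved. As an application, we determine the minimax regret of the linear heteroscedastic valuation model up to logarithmic factors, answering a question of Xu and Wang.

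## 1 Introduction

In contextual pricing, a seller learns to price differentiated products from their features and from customers' decisions to buy. We consider the following protocol.

> **Contextual pricing.** For $t=1,\ldots,T$:
> 1. The environment selects a context $x_t$ and a non-increasing demand curve $S_t:[0,1]\to[0,1]$. Only $x_t$ is revealed.
> 2. The seller posts $p_t\in[0,1]$.
> 3. The seller observes $D_t\sim\mathrm{Ber}(S_t(p_t))$ and earns $p_tD_t$.

Most guarantees of order $\sqrt T$ start from a formula that relates $S_t$ to $x_t$. Xu and Wang (2023) argued that the formula must let features affect price elasticity, or equivalently the spread of the valuation $y_t$. They considered two models:
$$y_t=\frac{x_t^\top\theta^*+N_t}{x_t^\top\eta^*},\tag{1}$$
$$y_t=x_t^\top\theta^*+x_t^\top\eta^*\cdot N_t.\tag{2}$$
For (1), with known log-concave noise, they proved an $O(\sqrt{dT\log T})$ regret bound. For (2) the negative log-likelihood is non-convex, and they left the minimax regret open. They also ran their algorithm for (1) on data from (2), and noted that such misspecification may eventually cause linear regret.

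A seller will seldom know the correct form of heteroscedasticity. One response is to give up on modeling and compete with the best linear policy, at a cost of $\tilde\Theta(d^{1/3}T^{2/3})$ (Xu and Wang, 2022). This paper asks whether the two kinds of guarantee can be combined. Can we keep $\sqrt{dT}$ regret when our policies are right, and how much must we then lose when they are wrong?

**Our model.** We assume no relation between $x_t$ and $S_t$. Each curve only has to be regular. Its location, scale and shape may change adversarially, even when the context repeats. Deterministic valuations are regular, so the model includes every valuation sequence. The seller's beliefs enter only through a policy class $\Pi$, whose quality is measured by the regret $R$ of its best member.

### 1.1 Contributions

1. We determine the optimal cost of misspecification. PwW has regret $R+\tilde O(B+\sqrt{RT\log|\Pi|/B})$ for all $R$ simultaneously (Theorem 4.1). A lower bound matches the dependence on $B$, $R$, $T$ and $\log|\Pi|$ (Theorem 4.6). If a bound on $R$ is known, the optimal excess over $R$ is $\tilde\Theta(\sqrt{T\log|\Pi|}+(RT\log|\Pi|)^{1/3})$.
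2. We obtain $\tilde O(\sqrt{dT})$ regret for every Lipschitz $d$-parameter location–scale model with known regular noise, including (1) and (2). With unknown regular noise we obtain $\tilde O(T^{3/5}+\sqrt{dT})$ (Corollary 4.7).
3. For every class of policies with prices in $[1/2,1]$, we characterize the minimax regret at $R=0$ by its sequential fat-shattering dimension (Theorem 4.8).

PwW keeps a weight for every policy. Under a standard hardness assumption, no polynomial-time algorithm has comparable guarantees for linear policies (Theorem 5.1).

### 1.2 Technical Novelty

**A zero-sum surrogate regret.** Bandit methods round prices to a grid, and balancing rounding loss against variance leads to $T^{2/3}$. We let the policies bet against each other on whose rounded price earns more, with stakes that depend on their ranks. If rounding hurts a good policy, regularity forces all lower prices to be worse still. The policy then recovers its whole rounding loss from its bets. A grid of $O(\gamma^{-1}\log T)$ prices therefore costs only $\gamma R$, where a uniform grid of similar size would cost about $\gamma T$.

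**Hiding misspecification among many policies.** In the usual lower-bound construction with independent sub-problems, a seller could test a few of them and discover that its class is wrong. We instead plant a single profitable policy. We show that the average likelihood ratio stays bounded below on every transcript with little exploration.

## 2 Related Works

**Contextual pricing.** Javanmard and Nazerzadeh (2019) and Xu and Wang (2021) study linear valuations with known noise. Ban and Keskin (2021), Xu and Wang (2023) and Zhao et al. (2024) allow contextual elasticity under a known link function.

With unknown noise of constant scale, Tullii et al. (2024) obtain the exponent $2/3$. Wang and Chen (2025) obtain $3/5$ under smoothness and strong unimodality. Under such conditions, Fan et al. (2026) learn the optimal price map directly. We share their focus on prices, but need no common noise law, smoothness or curvature.

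For arbitrary valuations, the exponent $2/3$ is due to Kleinberg and Leighton (2003), and to Xu and Wang (2022) with contexts. Dai et al. (2026) and Zuo (2026) obtain richer feedback by offering menus, whereas we post a single price.

| Setting | Earlier work | This work |
|---|---|---|
| Model (1), known noise | $\sqrt{dT}$, with constants depending on the elasticity floor $C_\beta$ | $\sqrt{dT}/C_\beta$ |
| Model (2), known noise | open | $\sqrt{dT}$ |
| Unknown noise | $T^{3/5}+\sqrt{dT}$ for constant scale and twice-smooth, strongly unimodal revenue | same rate for contextual scale and regular noise |
| Linear policies, known $R$ | $d^{1/3}T^{2/3}$ | $\sqrt{dT}+(dRT)^{1/3}$ |
| Linear policies, unknown $R$ | $d^{1/3}T^{2/3}$ | $B+\sqrt{dRT/B}$ for any $B\ge\sqrt{dT}$ |

*Table 1: Upper bounds, with logarithms omitted. The last two rows bound the loss against the best policy.*

**Regular valuations.** Paes Leme et al. (2023) study pricing queries to one fixed regular distribution. For the same setting, Singla and Wang (2023) prove $O(\sqrt T\log T)$ regret. They show that the revenue is unimodal, and concave to the left of its peak. Our Lemma 3.4 is a form of this *half-concavity*. Their algorithm repeatedly samples the same curve, which is impossible here. Adapting exploration to the current distribution of weights is an idea from bandit convex optimization (Bubeck et al., 2015, 2017).

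**Adaptation in bandits.** Our outer layer follows EXP3.P (Auer et al., 2002) and the corralling method (Agarwal et al., 2017). The use of bonuses to cancel the variance of base learners appears in Foster et al. (2020) and Luo et al. (2022). Polynomial costs of adaptation are known for unknown smoothness (Locatelli and Carpentier, 2018; Hadiji, 2019) and for nested policy classes (Marinov and Zimmert, 2021). Our lower bound uses their principle that low regret on an easy instance limits exploration.

## 3 Problem Setup

### 3.1 Notations

The horizon $T\ge3$ is known. The environment may be randomized and may depend on all earlier rounds. We write $\mathbb E_t$ for expectation given the past, $x_t$ and $S_t$, before the seller randomizes in round $t$.

A policy maps contexts to $[0,1]$. Since earlier contexts can be appended to the current one, a policy may depend on them too. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

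### 3.2 Definitions

**Definition 3.1 (regrets).** Let $r_t(p)=pS_t(p)$ and $\ell_t(p)=\sup_{z\in[0,1]}r_t(z)-r_t(p)$. Define
$$\mathrm{Regret}=\sum_{t=1}^T\ell_t(p_t),\qquad \mathrm{Regret}(\pi)=\sum_{t=1}^T\ell_t(\pi(x_t)).$$

**Definition 3.2 (misspecification and excess).** For a policy class $\Pi$, define
$$R=\mathbb E\Big[\inf_{\pi\in\Pi}\mathrm{Regret}(\pi)\Big]\in[0,T],\qquad \mathrm{Excess}=\mathbb E[\mathrm{Regret}]-R.$$

The excess is the seller's expected revenue shortfall against the best policy in hindsight.

### 3.3 Assumptions

We make one assumption throughout.

**Assumption 3.3 (regularity).** For every $t$, the function $1/S_t$, with values in $[1,\infty]$, is convex.

For a positive differentiable density, this is equivalent to monotonicity of Myerson's virtual value (see Ewerhart, 2013). It holds for every log-concave $S_t$. It also holds for $S_t(p)=\mathbf 1\{p\le y_t\}$, whatever the value of $y_t$.

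**Lemma 3.4.** For a regular curve and prices $0\le a\le b\le z$ with $a<z$,
$$r(b)\ge r(z)-(z-b),\qquad r(b)\ge\min\{r(a),r(z)\},\qquad \ell(b)-\ell(z)\le\frac{z-b}{z-a}\,\ell(a).$$

*Proof.* The first inequality follows from $S(b)\ge S(z)$. The others are immediate if $S(z)=0$. Otherwise put $g=1/S$ and $\nu=(z-b)/(z-a)$. Convexity gives
$$r(b)\ge\frac{\nu a+(1-\nu)z}{\nu g(a)+(1-\nu)g(z)}=\nu'r(a)+(1-\nu')r(z),\qquad \nu'=\frac{\nu g(a)}{\nu g(a)+(1-\nu)g(z)}.$$
This proves the second inequality. Since $g(a)\le g(z)$, we have $\nu'\le\nu$. Hence $\ell(b)\le\nu\ell(a)+\ell(z)$. ∎

## 4 Main Results

We first present the algorithm and its regret bound. We then prove the matching lower bound and return to heteroscedastic models.

### 4.1 Algorithm

PwW runs one learner for each accuracy level $\gamma_k$ and selects one of them in each round.

> **Algorithm 1: Pricing with Wagers (PwW)**
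>
> **Input:** a finite class $\Pi$, the horizon $T$, and a budget $B\le T$.
>
> **Initialization:** Set $K=\lceil\log_2T\rceil$ and $\lambda=B/(8KT)$. For $k=1,\ldots,K$, set $\gamma_k=2^{1-k}$, $\rho_k=\lambda\gamma_k/(1400\ln T)$, $u_k=1$, and $v_k(\pi)=1$ for all $\pi$.
>
> **For** $t=1,\ldots,T$:
> 1. Observe $x_t$. Draw $k_t$ from $P_t(k)=(1-4K\lambda)u_k/\sum_{k'}u_{k'}+4\lambda$.
> 2. Run $\mathrm{Wager}(x_t,v_{k_t},\gamma_{k_t},\rho_{k_t}/P_t(k_t))$, which posts $p_t$ and updates $v_{k_t}$.
> 3. For every $k$, set $Y_k=\lambda\,(p_tD_t\mathbf 1\{k_t=k\}+\lambda)/P_t(k)$ and $u_k\leftarrow u_k/(1-Y_k)$.

> **Algorithm 2: Wager$(x,v,\gamma,\rho)$**
> 1. Set $\kappa=\max\{2\rho,1/T\}$ and $Z=\sum_\pi v(\pi)$. Define
> $$q=(1-\kappa)\sum_\pi\frac{v(\pi)}Z\delta_{\pi(x)}+\kappa\delta_0,\qquad F(s)=q([0,s]),\qquad\Psi(s)=\int_0^sF(z)^2dz.$$
> 2. Start from $a_0=1$. While $a_{j-1}>\kappa$, set
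> $$a_j=a_{j-1}-\frac\gamma8\cdot\frac{\Psi(a_{j-1})}{F(a_{j-1})^2}.$$
> Let $a_{m-1}$ be the first point at or below $\kappa$, and set $a_m=0$.
> 3. Form the cells $C_j=(a_j,a_{j-1}]$ for $j<m$, and $C_m=[0,a_{m-1}]$. Set $q_j=q(C_j)$, $F_j=F(a_{j-1})$, and
> $$w_{ij}=1+\frac\gamma2\cdot\frac{\min\{F_i,F_j\}}{\max\{F_i,F_j\}^2},\qquad W_j=\sum_iq_iw_{ij}.$$
> 4. Draw $I$ from $(q_1,\ldots,q_m)$, post $a_I$, and observe $D$.
> 5. For every $\pi$, with $j$ the index of the cell containing $\pi(x)$, update
> $$v(\pi)\leftarrow\frac{v(\pi)}{1-\rho\hat G_j},\qquad \hat G_j=(1-a_ID)\Big(w_{Ij}-\frac{W_j\mathbf 1\{I=j\}}{q_j}\Big).$$

Every call has $\rho\le1/4$, and hence $\kappa\le1/2$. Since $\Psi(s)\le sF(s)^2$, the points $a_0,\ldots,a_{m-1}$ are positive. With the convention $F_{m+1}=0$, we have $q_j=F_j-F_{j+1}$ and $1=F_1\ge\cdots\ge F_m\ge\kappa$.

#### 4.1.1 Highlights

**The wagers.** The mean of $\hat G_j$ is
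$$G_j=\sum_iq_iw_{ij}\big(r(a_j)-r(a_i)\big).\tag{3}$$
Thus cell $j$ bets against cell $i$ with stake $w_{ij}$. The stakes are symmetric, so $\sum_jq_jG_j=0$. Constant stakes would give the centered reward used by EXP4. The additional term makes a low-priced cell bet more heavily against the little weight that lies below it.

**The budget.** The step sizes $\rho_k$ are chosen so that all levels incur the same variance cost. Finer levels therefore learn more slowly, which produces the trade-off between $B$ and $R$.

### 4.2 Regret Upper Bound

**Theorem 4.1.** Let $|\Pi|=M\ge2$, $\Lambda=\ln M\cdot\ln^2T$, and $\sqrt{\Lambda T}\le B\le T$. In every regular environment, PwW satisfies
$$\mathbb E[\mathrm{Regret}]\le R+O\Big(B+\sqrt{\Lambda RT/B}\Big).$$

In particular, the choice $B=\sqrt{\Lambda T}$ gives both
$$\mathbb E[\mathrm{Regret}]\le2R+O(\sqrt{\Lambda T})\qquad\text{and}\qquad\mathrm{Excess}=O(\Lambda^{1/4}T^{3/4}).\tag{4}$$
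These bounds are trivial if $\Lambda>T$.

*Proof.* We will show that, for every level $k$,
$$\mathbb E[\mathrm{Regret}]\le(1+\gamma_k)R+O\Big(B+\frac{\Lambda T}{\gamma_kB}\Big).\tag{5}$$
The argument has four lemmas. We prove the central one here and the others in Appendix A. The first three concern a single call of Wager, whose expected regret we denote by $\bar\ell=\sum_iq_i\ell(a_i)$.

**Lemma 4.2 (small grid and bounded stakes).** We have $m\le2+40\gamma^{-1}\ln T$, and $W_j\le1+\gamma$ for all $j$.

**Lemma 4.3 (surrogate regret).** For every $j$ and every $z\in C_j$,
$$G_j\ge\bar\ell-(1+\gamma)\ell(z)-2\kappa.$$

*Proof of Lemma 4.3.* Let $\delta=(\ell(a_j)-\ell(z))_+$ be the rounding loss. By (3) and Lemma 4.2,
$$G_j\ge\bar\ell-(1+\gamma)\ell(z)-2\delta+\sum_iq_i(w_{ij}-1)\ell(a_i).\tag{6}$$
If $j=m$, then $\delta\le z\le\kappa$ and we are done.

Let $j<m$. For each $i\ge j$, Lemma 3.4 gives
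$$\delta\le\frac{z-a_j}{z-a_i}\,\ell(a_i)\le\frac{a_{j-1}-a_j}{a_{j-1}-a_i}\,\ell(a_i).$$
Since $q_iF_i\ge(F_i^2-F_{i+1}^2)/2$, summation by parts gives
$$\sum_{i\ge j}q_iF_i(a_{j-1}-a_i)\ge\frac12\sum_{i\ge j}F_i^2(a_{i-1}-a_i)\ge\frac12\Psi(a_{j-1}).$$
All terms of the last sum in (6) are nonnegative. Keeping only those with $i\ge j$, the sum is at least
$$\frac{\gamma}{2F_j^2}\cdot\frac{\delta}{a_{j-1}-a_j}\cdot\frac{\Psi(a_{j-1})}2=2\delta.$$
This cancels the rounding loss. ∎

**Lemma 4.4 (one update).** The updated weights $v'$ are positive. With $Z'=\sum_\pi v'(\pi)$,
$$\mathbb E\frac{v(\pi)}{v'(\pi)}\le1-\rho\big(\bar\ell-(1+\gamma)\ell(\pi(x))-2\kappa\big),\qquad \mathbb E\frac{Z'}Z\le1+\rho(4\kappa+32\rho m).$$

**Lemma 4.5 (weights).** Suppose $n$ positive weights start at one and satisfy
$$\mathbb E_t\frac{v_t(i)}{v_{t+1}(i)}\le1-g_t(i),\qquad\mathbb E_t\frac{\sum_iv_{t+1}(i)}{\sum_iv_t(i)}\le1+h_t,$$
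where $v_t$, $g_t$ and $h_t$ are determined before the seller randomizes in round $t$. Then
$$\mathbb E\max_i\sum_t\big(g_t(i)-h_t\big)\le2\ln n.$$

We now combine the lemmas. Let $\bar\ell_{t,k}$ and $\bar r_{t,k}$ be the expected regret and revenue in round $t$ if level $k$ is selected. Let $\bar\ell_t$ and $\bar r_t$ be their averages under $P_t$.

*The weights of level $k$.* With probability $P_t(k)$ they are updated with step size $\rho=\rho_k/P_t(k)$, and otherwise they are unchanged. By Lemma 4.4, they satisfy the hypotheses of Lemma 4.5 with
$$g_t(\pi)-h_t=\rho_k\big(\bar\ell_{t,k}-(1+\gamma_k)\ell_t(\pi(x_t))-6\kappa-32\rho m\big).$$
Lemma 4.2 gives $12+32m\le1400\gamma_k^{-1}\ln T$. Hence $6\kappa+32\rho m\le6/T+\lambda/P_t(k)$, and
$$\mathbb E\sum_t\Big(\bar\ell_{t,k}-\frac\lambda{P_t(k)}\Big)\le(1+\gamma_k)R+6+\frac{2\ln M}{\rho_k}.\tag{7}$$

*The weights $u_k$.* We have $0\le Y_k\le1/2$, and
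$$\mathbb E_tY_k=\lambda\bar r_{t,k}+\frac{\lambda^2}{P_t(k)},\qquad\sum_kP_t(k)\,\mathbb E_tY_k^2\le3K\lambda^2.$$
Use $1/(1-y)\le1+y+2y^2$ for $y\le1/2$, together with $4K\lambda\le1/2$. The sum of the weights then grows in expectation by a factor of at most
$$1+\frac{\lambda\bar r_t+7K\lambda^2}{1-4K\lambda}\le1+\lambda\bar r_t+22K\lambda^2.$$
Lemma 4.5, with $g_t(k)=\mathbb E_tY_k$, gives
$$\mathbb E\sum_t\Big(\bar\ell_t-\bar\ell_{t,k}+\frac\lambda{P_t(k)}\Big)\le22K\lambda T+\frac{2\ln K}\lambda.\tag{8}$$

Adding (7) and (8) and substituting the parameters proves (5).

Finally, let $\gamma^*=\min\{1,\sqrt{\Lambda T/(BR)}\}$, with $\gamma^*=1$ if $R=0$. Since $\gamma^*\ge1/T$, some $\gamma_k$ lies in $[\gamma^*,2\gamma^*]$. Use this level in (5), and note that $\Lambda T/B\le B$. ∎

### 4.3 Lower Bounds

**Theorem 4.6.** Let $C_0=25000$, $M\ge T^4$ and $h=\ln M$. Suppose that $B,R_0>0$ satisfy
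$$C_0B\le\sqrt{R_0Th/B}\le R_0\le T.\tag{9}$$
There is a class of at most $M$ policies with the following property. If an algorithm has expected regret at most $B$ in every regular environment with $R=0$, then in some regular environment with $R\le R_0$ it has
$$\mathrm{Excess}=\Omega\Big(\sqrt{R_0Th/B}\Big).$$
The same statement holds with $h=1$ for the class of constant prices, with no contexts and i.i.d. demand curves.

When $B\ge\sqrt{Th}$, the first inequality in (9) implies the second. When the first fails, the bound on the excess in Theorem 4.1 is already $\tilde O(B)$. So (9) covers the whole range in which misspecification affects that bound.

*Proof.* Set
$$\alpha=R_0/T,\qquad J=\big\lceil5\sqrt{B\alpha/h}\,\big\rceil,\qquad\epsilon=\alpha/(128J).$$
Condition (9) gives $h\le B\alpha\le T/C_0$. Hence $J\le6\sqrt{B\alpha/h}\le T$, and
$$\epsilon T\ge\tfrac1{768}\sqrt{R_0Th/B}\ge32B.\tag{10}$$

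*Step 1: a correctly specified environment.* Let $x_t=t$, and use in every round the regular curve
$$S^0(p)=\min\Big\{\frac12,\ \frac{1/4+\epsilon}p-2\epsilon\Big\}\in\Big[\frac15,\frac12\Big].$$
Its revenue on $[1/2,1]$ is $1/4-\epsilon(2p-1)$, and its optimal price is $1/2$. We put the constant policy $1/2$ in $\Pi$, so that $R=0$.

Call a price above $3/4$ a *probe*. Each probe costs at least $\epsilon/2$. Let $\mathcal E$ be the event that the seller makes at most $n=4B/\epsilon$ probes, and let $\mathbb P_0$ be the law of the prices and sales. Markov's inequality gives $\mathbb P_0(\mathcal E)\ge1/2$. By (10), $n\le T/8$.

*Step 2: misspecified environments.* Divide $(3/4,1]$ into $J$ equal intervals. On the $j$th interval, let $\tau_j(p)$ be one quarter of the distance from $p$ to the nearer endpoint. Elsewhere let $\tau_j=0$. The slope of $S^0$ on these intervals is at most $-1/4$, so both curves $S^0\pm\tau_j$ are non-increasing.

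Fix an array $(j_{t,i},\xi_{t,i})\in\{1,\ldots,J\}\times\{\pm1\}$, for $t\le T$ and $1\le i<M$. Environment $i$ acts independently in each round:

- With probability $1-\alpha$, it uses $S^0$.
- With probability $\alpha$, it draws $y$ with $\Pr(y\ge p)=S^0(p)+\xi_{t,i}\tau_{j_{t,i}}(p)$ for $p\in[0,1]$, and uses the curve $\mathbf 1\{p\le y\}$.

All curves used are regular. The constant policy shows that $R\le\alpha T=R_0$.

The mean demand is $S^0+\alpha\xi_{t,i}\tau_{j_{t,i}}$, and the perturbation has height $4\epsilon$. Add to $\Pi$ a policy $\pi_i$ that maximizes the corresponding mean revenue in every round. When $\xi_{t,i}=1$, this policy earns at least $1/4-\epsilon+3\epsilon$. A price that is not a probe earns at most $1/4$.

*Step 3: choosing the array.* Consider a transcript in $\mathcal E$, and let $j_t$ be the interval probed at time $t$. Its likelihood ratio between environment $i$ and $\mathbb P_0$ is
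$$L_i=\prod_{\text{probes }t}\big(1+z_t\xi_{t,i}\mathbf 1\{j_{t,i}=j_t\}\big),$$
where $|z_t|\le20\epsilon<1$ and $z_t$ does not depend on $i$.

Let $\bar L$ be the average of the $L_i$. It is affine in each $z_t$, so its minimum over these coefficients is attained with every $z_t=\pm20\epsilon$. It therefore suffices to consider at most $(2J+1)^T$ patterns of probe times, intervals and signs.

Draw the array uniformly at random. For a fixed pattern with at most $n$ probes, the $L_i$ are independent and nonnegative, with
$$\mathbb EL_i=1,\qquad\mathbb EL_i^2\le e^{400\epsilon^2n/J}=e^{12.5B\alpha/J^2}\le\sqrt M.$$
Independent nonnegative variables satisfy (Maurer, 2003)
$$\Pr\Big(\sum_i(\mathbb EL_i-L_i)\ge s\Big)\le\exp\Big(-\frac{s^2}{2\sum_i\mathbb EL_i^2}\Big).$$
Hence $\Pr(\bar L\le1/2)\le\exp(-(M-1)/(8\sqrt M))$.

Also, by Hoeffding's inequality, a given $i$ has fewer than $T/4$ positive signs with probability at most $e^{-T/8}$. Since $M\ge T^4$ and $\ln M\le T/C_0$,
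$$(2J+1)^Te^{-(M-1)/(8\sqrt M)}+Me^{-T/8}<1.$$
We can therefore fix an array for which $\bar L\ge1/2$ on all of $\mathcal E$, and every $i$ has at least $T/4$ positive signs. This array does not depend on the algorithm.

*Step 4: conclusion.* The average of $\mathbb P_i(\mathcal E)$ equals $\mathbb E_0[\bar L\mathbf 1_{\mathcal E}]\ge1/4$. Choose $i$ with $\mathbb P_i(\mathcal E)\ge1/4$.

The seller's mean revenue never exceeds that of $\pi_i$. On $\mathcal E$, it falls short by at least $2\epsilon$ in at least $T/8$ rounds. Thus $\mathrm{Excess}\ge\epsilon T/16$, and (10) proves the claim.

*Constant prices.* Take $h=1$. Some interval $j$ receives at most $2B/(\epsilon J)$ probes in expectation under $\mathbb P_0$. Use this interval, with a positive sign, in every round.

Each probe of this interval contributes KL divergence at most $(4\epsilon)^2/(4/25)=100\epsilon^2$. The total divergence is therefore at most $200B\epsilon/J\le1/16$. By Pinsker's inequality, $\mathcal E$ again has probability at least $1/4$, and Step 4 applies. ∎

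Two special cases are worth stating.

**Unknown misspecification.** Take $R_0=T$. An algorithm with $\tilde O(\sqrt T)$ regret on every fixed regular distribution loses $\tilde\Omega(T^{3/4})$ against the best fixed price on some i.i.d. valuation sequence. The classical rates $\sqrt T$ and $T^{2/3}$ are therefore incompatible, and the exponent in (4) is optimal.

**Known misspecification.** Suppose the seller knows that $R\le R_0\le T$, and let $T^4\le M\le2^T$. The minimax excess for a worst-case class of size $M$ is
$$\tilde\Theta\big(\sqrt{Th}+(R_0Th)^{1/3}\big).$$
For the upper bound, take $B=\max\{\sqrt{\Lambda T},(\Lambda R_0T)^{1/3}\}$. For the lower bound when $R_0\ge\sqrt{C_0Th}$, take $B=(R_0Th/C_0^2)^{1/3}$. Either the algorithm exceeds $B$ when $R=0$, or Theorem 4.6 applies. For smaller $R_0$, apply (12) in Appendix A.5 to the class $\{1/2,1\}^{\lfloor\log_2M\rfloor}$ with $\epsilon=1/8$.

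### 4.4 Heteroscedastic Valuations and General Policy Classes

**Corollary 4.7.** Suppose that
$$y_t=\mu_{\theta^*}(x_t)+\sigma_{\theta^*}(x_t)N_t,\qquad\theta^*\in\Theta\subseteq[-1,1]^d,$$
with adversarial contexts. The known functions $\mu_\theta$ and $\sigma_\theta$ take values in $[0,1]$ and are $L$-Lipschitz in $\theta$ for the sup norm, where $L\ge1$. The noise $N_t$ is drawn afresh from a fixed law with $\mathbb E|N_t|\le1$, whose survival function $S$ has $1/S$ convex on $\mathbb R$. For a suitable class $\Pi$, PwW has expected regret

1. $\tilde O(\sqrt{dT})$ if $S$ is known;
2. $\tilde O(T^{3/5}+\sqrt{dT})$ if $S$ is unknown.

Here $\tilde O$ hides only absolute constants and powers of $\log(dLT)$.

In case 1, if contexts lie in $[-1,1]^d$, the same algorithm also has a guarantee on *arbitrary* valuation sequences. It loses at most $\tilde O(d^{1/4}T^{3/4})$ against the best linear policy $x^\top\theta$, with $\theta\in[-1,1]^d$ and prices clipped to $[0,1]$.

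Xu and Wang (2023, Theorem 4.5) prove an $\Omega(\sqrt{dT})$ lower bound using standard basis contexts and Gaussian valuations $u_i+\sigma_iN_t$. After a constant rescaling, these instances belong to model (2). **The minimax regret of model (2) with Gaussian noise is therefore $\tilde\Theta(\sqrt{dT})$.** The upper bound holds for every known noise law as in the corollary.

In model (1), Xu and Wang assume $x^\top\eta\ge C_\beta$. Rescaling prices by $O(1/C_\beta)$ gives regret $\tilde O(\sqrt{dT}/C_\beta)$, with a constant that depends only on the noise law. For comparison, the curvature constant in their analysis is exponentially small in $C_\beta^{-2}$ for Gaussian noise.

For general classes, we recall the sequential fat-shattering dimension (Rakhlin et al., 2015). Consider a complete binary tree with a context $x$ and a threshold $s$ at each node. It is $\epsilon$-shattered if, for every path, some $\pi\in\Pi$ has $\pi(x)\ge s+\epsilon/2$ at each right turn and $\pi(x)\le s-\epsilon/2$ at each left turn. The supremum of the depths of such trees is $\mathrm{sfat}_\epsilon(\Pi)$.

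**Theorem 4.8.** Let $\Pi$ be any nonempty class with values in $[1/2,1]$. Let $V_T$ be the minimax expected regret over regular environments with $R=0$, and put
$$\Gamma=\inf_{\epsilon>0}\Big\{\epsilon T+\sqrt{T\,\mathrm{sfat}_\epsilon(\Pi)}\Big\}.$$
Then
$$\Omega\big(\Gamma/\sqrt{\ln T}\big)-1\le V_T\le O\big((\Gamma+1)\ln^{3/2}T\big).$$

Both results are proved in Appendix A.

## 5 Discussion

**Computational cost.** PwW runs in time polynomial in $M$ and $T$, which is exponential in $d$ for parametric classes. Superpolynomial time is unavoidable at this level of generality under the sparse learning-parity-with-noise (LPN) assumption (see Alekhnovich, 2003; Applebaum et al., 2010).

We use the following form of the assumption. For every integer $C'\ge1$ there is an odd $k$ such that no polynomial-time test distinguishes, with advantage tending to one, between two sources of $n^{C'}$ independent samples $(A,b)$. In both sources, $A$ is a uniform $k$-subset of $\{1,\ldots,n\}$.

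- In the *planted* source, $b=e\prod_{i\in A}s_i$, for a uniform secret $s\in\{\pm1\}^n$ and a fresh sign $e$ of mean $1/2$.
- In the *null* source, $b$ is an independent uniform sign.

**Theorem 5.1.** Under this assumption, for any constants $C,c>0$, no algorithm running in time $\mathrm{poly}(d,T)$ has expected regret $O(d^CT^{1-c})$ in all regular environments in which a linear policy is optimal in every round.

**Limits of the lower bound.** Theorem 4.6 establishes the dependence on $\log M$ for a worst-case class. For linear policies it establishes the dependence on $B$, $R$ and $T$, and leaves the dependence on $d$ open. It concerns algorithms that perform well on all correctly specified regular instances, so an algorithm designed for a single noise family might achieve a better trade-off. We do not prove a lower bound for the unknown-noise case of Corollary 4.7.

## 6 Conclusion

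We have determined, up to logarithmic factors, what a seller must pay for relying on a class of pricing policies that may be wrong. The result allows arbitrary changes in elasticity, scale and shape among regular demand curves. It places model-based $\sqrt T$ guarantees and agnostic $T^{2/3}$ guarantees on one optimal trade-off curve, and it settles the minimax regret of the linear heteroscedastic valuation model.

## References

- Agarwal, A., Luo, H., Neyshabur, B., and Schapire, R. (2017). Corralling a band of bandit algorithms. *COLT*.
- Alekhnovich, M. (2003). More on average case vs approximation complexity. *FOCS*.
- Applebaum, B., Barak, B., and Wigderson, A. (2010). Public-key cryptography from different assumptions. *STOC*.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.
- Ban, G.-Y. and Keskin, N. B. (2021). Personalized dynamic pricing with machine learning. *Management Science*.
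- Ben-David, S., Pál, D., and Shalev-Shwartz, S. (2009). Agnostic online learning. *COLT*.
- Bubeck, S., Dekel, O., Koren, T., and Peres, Y. (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*.
- Bubeck, S., Lee, Y. T., and Eldan, R. (2017). Kernel-based methods for bandit convex optimization. *STOC*.
- Chen, S., Koehler, F., Moitra, A., and Yau, M. (2020). Classification under misspecification. *NeurIPS*.
- Dai, Y., Lin, T., and Slivkins, A. (2026). The power of two choices in dynamic pricing. arXiv:2611.10345.
- Ewerhart, C. (2013). Regular type distributions in mechanism design and $\rho$-concavity. *Economic Theory*.
- Fan, Y., Han, Y., Lv, J., Xu, X., and Zhou, Z. (2026). Harnessing unimodality in semiparametric contextual pricing via oracle price map learning. arXiv:2605.15411.
- Foster, D., Gentile, C., Mohri, M., and Zimmert, J. (2020). Adapting to misspecification in contextual bandits. *NeurIPS*.
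- Hadiji, H. (2019). Polynomial cost of adaptation for X-armed bandits. *NeurIPS*.
- Javanmard, A. and Nazerzadeh, H. (2019). Dynamic pricing in high-dimensions. *JMLR*.
- Kleinberg, R. and Leighton, T. (2003). The value of knowing a demand curve. *FOCS*.
- Locatelli, A. and Carpentier, A. (2018). Adaptivity to smoothness in X-armed bandits. *COLT*.
- Luo, H., Zhang, M., Zhao, P., and Zhou, Z.-H. (2022). Corralling a larger band of bandits. *COLT*.
- Marinov, T. and Zimmert, J. (2021). The Pareto frontier of model selection for general contextual bandits. *NeurIPS*.
- Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*.
- Paes Leme, R., Sivan, B., Teng, Y., and Worah, P. (2023). Pricing query complexity of revenue maximization. *SODA*.
- Rakhlin, A., Sridharan, K., and Tewari, A. (2015). Online learning via sequential complexities. *JMLR*.
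- Singla, S. and Wang, Y. (2023). Bandit sequential posted pricing via half-concavity. arXiv:2312.12794.
- Tullii, M., Gaucher, S., Merlis, N., and Perchet, V. (2024). Improved algorithms for contextual dynamic pricing. arXiv:2406.11316.
- Wang, Y. and Chen, B. (2025). Tight regret bounds in contextual pricing with semi-parametric demand learning. Preprint.
- Xu, J. and Wang, Y.-X. (2021). Logarithmic regret in feature-based dynamic pricing. *NeurIPS*.
- Xu, J. and Wang, Y.-X. (2022). Towards agnostic feature-based dynamic pricing. *AISTATS*.
- Xu, J. and Wang, Y.-X. (2023). Pricing with contextual elasticity and heteroscedastic valuation. arXiv:2312.15999.
- Zhao, Z., Jiang, F., and Yu, Y. (2024). Contextual dynamic pricing: Algorithms, optimality, and local differential privacy constraints. arXiv:2406.02424.
- Zuo, S. (2026). Online learning with ordered experts (via two-point feedback). arXiv:2611.07629.

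## A Proof Details

### A.1 Proof of Lemma 4.2

Put $c=\gamma/8$. For $j<m$, let $s=F(a_j)^2/F(a_{j-1})^2\in(0,1]$. Then
$$\Psi(a_j)\le\Psi(a_{j-1})-(a_{j-1}-a_j)F(a_j)^2=(1-cs)\Psi(a_{j-1}).$$
Each step therefore multiplies $\Psi F^2$ by at most $s(1-cs)\le1-c$. The product $\Psi F^2$ is at most one initially, and is at least $\kappa^5$ at every point above $\kappa$. Hence
$$m-2\le5c^{-1}\ln(1/\kappa)\le40\gamma^{-1}\ln T.$$

For the stakes,
$$\frac2\gamma(W_j-1)=\sum_{i\ge j}\frac{q_iF_i}{F_j^2}+F_j\sum_{i<j}\frac{q_i}{F_i^2}\le1+F_j\sum_{i<j}\Big(\frac1{F_{i+1}}-\frac1{F_i}\Big)\le2.\qquad∎$$

### A.2 Proof of Lemma 4.4

We have $\hat G_j\le w_{Ij}\le1+1/(2\kappa)$. Hence $\rho\hat G_j\le1/2$, and the new weights are positive. The first inequality follows from $\mathbb E[v(\pi)/v'(\pi)]=1-\rho G_j$ and Lemma 4.3.

By symmetry, $q_jw_{ij}\le W_i\le2$. Summing over the cells of positive mass gives
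$$\sum_jq_j\mathbb E\hat G_j^2\le\sum_{i,j}q_iq_jw_{ij}^2+\sum_jW_j^2\le2\sum_jW_j+4m\le8m.$$

The share of policy weight in cell $j$ is $\tilde q_j=(q_j-\kappa\mathbf 1\{j=m\})/(1-\kappa)\le2q_j$. Since $\sum_jq_jG_j=0$ and $|G_m|\le2$, we have $\sum_j\tilde q_jG_j\le4\kappa$. Therefore
$$\mathbb E\frac{Z'}Z\le\sum_j\tilde q_j\big(1+\rho G_j+2\rho^2\mathbb E\hat G_j^2\big)\le1+4\rho\kappa+32\rho^2m.\qquad∎$$

### A.3 Proof of Lemma 4.5

Define
$$U=\sum_i\frac{e^{\sum_tg_t(i)}}{v_{T+1}(i)},\qquad V=e^{-\sum_th_t}\sum_iv_{T+1}(i).$$
Since $1+y\le e^y$, both are terminal values of nonnegative supermartingales started at $n$. For every $i$, we have $\sum_t(g_t(i)-h_t)\le\ln U+\ln V$. Jensen's inequality completes the proof. ∎

### A.4 Proof of Corollary 4.7

Take a $1/(LT^2)$-net of $\Theta$, whose size has logarithm $O(d\log(LT))$. For each net point $\theta$, round $\mu_\theta(x)$ and $\sigma_\theta(x)$ to the nearest values $\hat\mu,\hat\sigma\in\{T^{-2},2T^{-2},\ldots,1\}$. Let $\hat r$ be the revenue curve of $\hat y=\hat\mu+\hat\sigma N_t$.

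For the net point closest to $\theta^*$, we have $|\hat y-y_t|\le2T^{-2}(1+|N_t|)$. This is at most $\zeta=4/T$, except with probability at most $1/T$. Hence $r_t((p-\zeta)_+)\ge\hat r(p)-2\zeta$ for $p\in[0,1]$. The same holds with $r_t$ and $\hat r$ exchanged. It follows that
$$\ell_t\big((p-\zeta)_+\big)\le\max_{[0,1]}\hat r-\hat r(p)+16/T.\tag{11}$$

**Known noise.** Each net point defines a policy that maximizes $\hat r$ on $[0,1]$ and then lowers the price as in (11). This class has $R\le16$, so (4) gives the first bound.

For the guarantee on arbitrary valuations, add the linear policies from a $1/(dT)$-net of $[-1,1]^d$, with prices lowered by $1/T$ and then clipped. By the first inequality of Lemma 3.4, every linear policy is matched by one of these to within total revenue 2. We still have $\ln M=O(d\log(dLT))$, and both parts of (4) apply.

**Unknown noise.** The ratio $u=\hat\mu/\hat\sigma$ takes at most $T^4$ values, all in $(0,T^2]$. For each of them, choose $\omega(u)\ge-u$ to maximize $(u+\omega)S(\omega)$ over $\omega\in\mathbb R$. A maximizer exists because this function is nonpositive below $-u$, upper semicontinuous on $[-u,\infty)$, and tends to zero at $+\infty$.

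Write $s(u)=S(\omega(u))$. The loss from using $\omega(u')$ at $u$ and the loss from using $\omega(u)$ at $u'$ are both nonnegative, and they sum to
$$(u-u')\big(s(u)-s(u')\big).$$
So $s$ is non-decreasing, and this product bounds each loss.

Fix an integer $n\ge1$. Split the values of $u$ into $O(n\log T)$ intervals on which both $\lfloor ns(u)\rfloor$ and $\lfloor n\ln(1+u)\rfloor$ are constant. On an interval with smallest element $u'$, use the price $\hat\mu+\hat\sigma\omega(u')\ge0$. Its loss under $\hat r$, against all nonnegative prices, is at most
$$\hat\sigma(1+u)/n^2\le2/n^2.$$

Clip this price at one. The second inequality of Lemma 3.4 holds on $[0,\infty)$ with the same proof, and shows that the loss against prices in $[0,1]$ remains at most $2/n^2$. Next, cap $\omega(u')$ at $T^2$, round it down to a multiple of $1/T$, and clip the resulting price to $[0,1]$. This lowers the price by at most $1/T$.

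The resulting table of intervals and values has $O(n\log^2T)$ bits. Let $\Pi$ contain a policy for every net point and every such table, with prices lowered as in (11). This class does not depend on $S$, and
$$\ln M=O\big(d\log(LT)+n\log^2T\big),\qquad R\le2T/n^2+17.$$
Take $n=\lceil T^{1/5}\rceil$ in (4). ∎

### A.5 Proof of Theorem 4.8

Let $\epsilon\le1/2$ be a power of two, and partition $[1/2,1]$ into bins of width $\epsilon$. Consider complete binary trees whose nodes each carry a context and two distinct non-adjacent bins, one for each outgoing edge. Let $L_\epsilon$ be the supremum of the depths of such trees in which every path is realized by some policy. Clearly $L_\epsilon\le\mathrm{sfat}_\epsilon$.

**A cover.** We adapt the construction of Ben-David et al. (2009). Suppose $L_\epsilon$ is finite. An expert is specified by at most $L_\epsilon$ corrections, each consisting of a round and a bin. There are at most $(T/\epsilon)^{L_\epsilon}$ experts.

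Each expert keeps a subclass, initially $\Pi$. In a correction round, it selects the prescribed bin and keeps only the policies whose current price lies in that bin. In other rounds, it selects a bin for which this restriction would preserve the dimension of its subclass, or any bin if there is none. It always posts the left endpoint of the selected bin minus $\epsilon$.

Two distinct non-adjacent bins cannot both preserve the dimension, since they would give a deeper tree. Given $\pi$ and a context sequence, make a correction whenever the bin of $\pi(x_t)$ is neither the selected bin nor adjacent to it. Each correction lowers the dimension, so at most $L_\epsilon$ are needed. Thus some expert posts a price in $[\pi(x_t)-3\epsilon,\pi(x_t)]$ in every round.

Distinct paths of a $4\epsilon$-shattered tree of depth at most $T$ require distinct experts. Therefore
$$\min\{T,\mathrm{sfat}_{4\epsilon}\}\le L_\epsilon\log_2(T/\epsilon).$$

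**Upper bound.** Given $\epsilon_0>0$, let $\epsilon$ be the smallest power of two that is at least $\max\{\epsilon_0,1/T\}$. If $\epsilon>1/2$, the bound $V_T\le T$ suffices. Otherwise the experts have misspecification at most $3\epsilon T$. Apply (4), or follow the expert if there is only one. This gives
$$V_T=O\Big(\epsilon_0T+1+\sqrt{T\,\mathrm{sfat}_{\epsilon_0}\ln^3T}\Big).$$

**Lower bound.** We first show that, for $1\le n\le\min\{T,L_\epsilon\}$,
$$V_T\ge\tfrac1{320}\min\{\epsilon T,\sqrt{nT}\}.\tag{12}$$
Follow a uniformly random path in a tree of depth $n$, spending $b=\lfloor T/n\rfloor$ rounds at each node. Spend any remaining rounds at the last node. Put $\Delta=\min\{\epsilon,1/(2\sqrt b)\}$.

At a node with bins $I^-$ and $I^+$ at distance $g\ge\epsilon$, use the curve corresponding to the chosen edge:
$$1/S^\pm(p)=\max\big\{2,\ 4p+(\Delta/g)\,\mathrm{dist}(p,I^\pm)\big\}\in[2,5].$$
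The right side is convex and non-decreasing. Every price in $I^\pm$ attains the optimal revenue $1/4$, so $R=0$.

The regret of $p$ under $S^\pm$ is at least $\Delta\,\mathrm{dist}(p,I^\pm)/(20g)$. The two regrets therefore sum to at least $\Delta/20$. Also, $|S^+-S^-|\le\Delta/2$, so each round contributes KL divergence at most $2\Delta^2$.

Given the earlier blocks, the two laws of the current block thus have total variation distance at most $1/2$. Each of its rounds costs at least $\Delta/80$ in expectation. Since $nb\ge T/2$, this proves (12).

Now suppose $\Gamma\ge1$, and note that $\Gamma\le T/2$. For $\epsilon_0=\Gamma/(2T)$, the definition of $\Gamma$ gives $\mathrm{sfat}_{\epsilon_0}\ge\Gamma^2/(4T)$. Choose a power of two $\epsilon\in(\epsilon_0/8,\epsilon_0/4]$. Then
$$L_\epsilon\ge\frac{\Gamma^2}{4T\log_2(16T^2)}>0.$$
Apply (12) with $n=\min\{T,L_\epsilon\}$. ∎

### A.6 Proof of Theorem 5.1

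The reduction hides a conjunction in the demand. The resulting problem resembles learning with Massart noise, for which Chen et al. (2020) proved statistical-query lower bounds.

Choose an integer $C'>C/c$ and the corresponding odd $k$. Set $m=k+1$, $d=n+1$ and $T=n^{C'}$.

**Contexts.** Given a sample $(A,b)$, add a uniformly random new index to $A$ to obtain $A'$. Draw uniform signs $\xi_i$ for $i\in A'$. With $e_i$ the standard basis vectors, set
$$x=\Big(1,\ \frac1m\sum_{i\in A'}\xi_ie_i\Big),\qquad b'=b\prod_{i\in A}\xi_i.$$

In the planted case, fix $s$. Let $z_i=\xi_is_i$, and let $\bar z$ be the average of the $z_i$ over $A'$. Given $x$, the added index is uniform in $A'$. Therefore
$$2\,\mathbb E[b'\mid x]=\phi(x):=\bar z\prod_{i\in A'}z_i.$$
If all $z_i=1$, which has probability $2^{-m}$, then $\phi=1$. Otherwise $\phi\le1-2/m$, because $m$ is even.

The linear policy $\pi^*(x)=3/4-\bar z/4$ equals $1/2$ in the first case. In the second case it lies in $[\beta,1]$, where $\beta=(m+1)/(2m)$.

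**Demand.** Define
$$U(p)=\min\Big\{\frac12,\frac1{4p}\Big\},\qquad V(p)=\min\Big\{\frac1{4\beta},\frac1{4p}\Big\},\qquad W=U-V.$$
All three curves are regular. In particular, $1/W$ is constant up to $1/2$, equals $4p\beta/(\beta-p)$ on $[1/2,\beta)$, and is infinite afterwards. The sets of optimal prices of $U$, $V$ and $W$ are $[1/2,1]$, $[\beta,1]$ and $\{1/2\}$, respectively.

When the algorithm posts $p$, report a sale with probability
$$\tfrac12V(p)+\Big(\tfrac12+\tfrac18\big(2b'-1+\tfrac1m\big)\Big)W(p)\in[0,1].$$
Conditionally on $x$, the demand is $V/2+\tau W$, where $\tau=\frac12+\frac18(\phi-1+\frac1m)$. In the null case the same formula holds with $\phi=0$. There are two possibilities.

- If $\phi\le1-2/m$, the demand is the mixture $(1-2\tau)\frac V2+2\tau\frac U2$. Every price in $[\beta,1]$ is optimal for both components, with revenue $1/8$.
- If $\phi=1$, the demand is the equal mixture of $U$ and $(2\tau-1)W$. The price $1/2$ is optimal for both components, with mean revenue $\frac18+\frac1{32m(m+1)}$.

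In the planted case, the algorithm's observations therefore have the same law as in an environment that draws one of these regular components in each round. In that environment $\pi^*$ is always optimal. Its mean revenue is $1/8+g$, where $g=2^{-m}/(32m(m+1))$ is a constant.

**The test.** The assumed expected regret is $O(d^CT^{1-c})=o(T)$. By Markov's and Azuma's inequalities, the algorithm's average realized revenue in the planted case exceeds $1/8+g/2$ with probability tending to one.

In the null case, every price has mean revenue at most $1/8$, so the same event has probability tending to zero. This gives a polynomial-time test that contradicts the assumption. ∎
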